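# Minimax rates of current status regression with an unknown design density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression of Sobolev smoothness $\alpha$ on $[0,1]^k$ is estimated from current status data. The joint density of the predictor and the monitoring time is unknown and bounded away from zero. As functions of the predictor, the conditional survival function is Hölder of order $\beta\in[0,\alpha]$ and the design density is Hölder of order $\gamma>0$. Neither is assumed smooth in time. We find the minimax rate of the mean integrated squared error, up to a logarithmic factor, for $k=1$ and, when $\beta,\gamma\le1$, for every $k$. The exponent is the minimum of an explicit sequence and has infinitely many regimes. In every dimension the rate for direct data is lost if $(\beta+\gamma)/(k+\beta)<\alpha/(2\alpha+k)$. If the opposite strict inequality holds and $\beta>0$, that rate is attained with a Pinsker-type constant. For $k=1$ it is the constant of an oracle who knows the design.

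**Keywords and phrases:** Adaptation, Current status censoring, Higher-order bias correction, Minimax, Nuisance function, Observational study.

## 1. Introduction

Let $T$ be a lifetime, $X\in[0,1]^k$ a predictor, and $S(t|x):=\mathbb P(T>t|X=x)$. We want to estimate
$$m(x):=\int_0^1S(t|x)\,dt \tag{1.1}$$
under the mean integrated squared error (MISE). This is the regression $\mathbb E\{T|X=x\}$ if $T\le1$, and the restricted regression otherwise. Under current status censoring (CSC) we observe $n$ independent copies of $(X,Z,\Delta')$, where $Z$ is a monitoring time and $\Delta':=I(T>Z)$. The density $f$ of $(X,Z)$ is called the design density.

CSC slows down estimation of a distribution [3]. Efromovich [4] showed that regression is an exception: if $f$ is known, the classical rate $n^{-2\alpha/(2\alpha+k)}$ survives. For $k=1$ he also found the sharp constant. He extended it to an unknown $f$ when $\alpha\ge2$ and both $f$ and $S$ have square integrable first and mixed derivatives.

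In an observational study $f$ is unknown, and smoothness of $m$ implies no smoothness of $f$ or $S$. Two questions arise. When does regression really escape the cost of CSC, and what is the cost when it does not?

Let $\beta$ and $\gamma$ be the smoothness of $S$ and $f$ in the predictor, with $0\le\beta\le\alpha$ and $\gamma>0$. Set $D:=2+k/\alpha$ and
$$\rho_0:=\frac1D,\qquad \rho_1:=\frac{2}{D+\frac{k+\beta}{\beta+\gamma}},\qquad \rho_j:=\frac{j+1}{D+\big(j-\frac\gamma\beta\big)\frac{k+\beta}{\beta+(j-1)\gamma}},\quad j\ge2. \tag{1.2}$$
The terms with $j\ge2$ are included only if $\beta>2\gamma$. Put $\rho:=\min_j\rho_j$.

We prove that no estimator has a MISE of smaller order than $n^{-2\rho}$ (Theorem 2.1). This rate is attained up to a logarithmic factor if $k=1$ or $\beta,\gamma\le1$ (Theorem 3.1). A direct check shows that $\rho=\rho_0$ if and only if
$$\frac{\beta+\gamma}{k+\beta}\ge\frac{\alpha}{2\alpha+k}. \tag{1.3}$$
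If (1.3) is strict and $\beta>0$, then in any dimension the logarithm disappears and a Pinsker-type constant is attained (Theorem 3.2).

Let us place these results in the literature. Means of a CSC response in the presence of covariates are studied in [7,15]. Robins and Ritov [12] explained why an unknown and rough sampling mechanism obstructs estimation. Higher-order bias corrections, including truncated ones for a design of limited smoothness, are due to Robins et al. [11]; see also [8]. Lower bounds by mixtures are developed in [13].

The closest work concerns two other problems. One is the conditional treatment effect [6,9], and for $\beta=0$ our $\rho_1$ has the form of the exponent in [6]. The other is variance estimation, where Aronow and Lopatto [1] found the exponent for a design with no smoothness. Hou and Li [5] did the same for treatment effects and named intermediate design smoothness as an open direction. From [1] we borrow the idea of matching density-weighted moments by signed corrections that are absorbed into a prior on the design. Estimators that combine a close pair of observations with more distant ones appear in [1,5]. Here the design has intermediate smoothness, clusters of every size matter, and the time variable is controlled only by monotonicity of $S$.

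Section 2 presents the lower bound and Section 3 the estimators. Section 4 contains conclusions and open problems. Proofs are in the Appendix.

We use the following notation. $\{\varphi_i\}$, $i\in\{0,1,\dots\}^k$, is the tensor-product cosine basis, and $|i|$ is the Euclidean norm. For $s>0$, $\|\cdot\|_{H^s}$ is the maximum of the sup-norms of all derivatives of order at most $\lceil s\rceil-1$ and of the Hölder seminorms of order $s+1-\lceil s\rceil$ of the highest ones. $H^0$ carries the sup-norm. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend neither on $n$ nor on the distribution in the class. Throughout, $n$ is large.

## 2. Lower bound for the MISE

Fix $\alpha>0$, $\beta\in[0,\alpha]$, $\gamma>0$, $Q>0$ and $L>1$.

**Assumption 2.1.** *$T$ and $Z$ are conditionally independent given $X$, and $m=\sum_i\theta_i\varphi_i$ satisfies $\sum_i|\pi i|^{2\alpha}\theta_i^2\le Q$.*

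**Assumption 2.2.** *For every $t\in[0,1]$ we have $\|S(t|\cdot)\|_{H^\beta}\le L$, $\|f(\cdot,t)\|_{H^\gamma}\le L$ and $f(\cdot,t)\ge1/L$.*

Denote the class of these distributions by $\mathcal P$. For $\beta=0$, Assumption 2.2 places no restriction on $S$.

**Theorem 2.1.** *For every $k\ge1$,*
$$\inf_{\hat m}\sup_{\mathcal P}\mathbb E\int(\hat m-m)^2\gtrsim n^{-2\rho}. \tag{2.1}$$
*The bound remains true if $X$ is known to be uniform and $T$ has a conditional density between $1/2$ and $3/2$ on $[0,1]$.*

Let us comment on the result. First, a monotone function can hide $\delta^{-\beta}$ separate perturbations of height $\delta^\beta$. At resolution $\delta$ in the predictor there are therefore $\delta^{-(k+\beta)}$ cells, which explains the dimension $k+\beta$ in (1.2).

Second, in regime $j\ge2$ the least favorable priors can be distinguished only through $j$ observations in one such cell together with one more observation in a larger cell, at resolution $\delta^{1-\gamma/\beta}$. This explains the factor $j-\gamma/\beta$.

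Third, there are infinitely many regimes. Let $0<\beta/(k+\beta)<\rho_0$. As $\gamma\to0$, $\rho_j$ tends to $(j+1)/(D+j(k+\beta)/\beta)$, which strictly decreases in $j$. Hence the minimizing index tends to infinity. For $k=1$, $\alpha=2$ and $\beta=1/4$ we get:

| $\gamma$ | 0.3 | 0.1 | 0.02 | 0.01 | 0.005 |
|---|---|---|---|---|---|
| minimizing $j$ | 0 | 1 | 2 | 3 | 5 |
| $\rho$ | 0.400 | 0.329 | 0.263 | 0.247 | 0.235 |

## 3. Estimation for an observational study

### 3.1. Heuristic and two common steps

Both estimators first estimate averages of $m$ over small cells and then smooth them. A cell mean of $\Delta'$ estimates an $f$-weighted average of $S$, so the task is to remove the weighting.

Set $a:=\beta/k$, $c:=\gamma/k$ and $N:=\lfloor\log_2(n/\ln^2n)\rfloor$. For an integer $E\le N/2$ chosen below, put $\kappa_0:=N-E$. The *$x$-cells of level $\mu$* are obtained from $[0,1]^k$ by $\mu$ bisections that cycle through the coordinates. The *time cells of level $l$* are the dyadic intervals of length $2^{-l}$. A *base cell* $I\times J$ has levels $(\kappa_0,E)$.

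**Resampling.** We form a fixed number of subsamples. For each subsample and each base cell, take an independent Poisson(1) number of unused observations from the cell, and replace each $Z$ by a uniform point of $J$. If some cell is empty or runs out, the final estimate is $1/2$.

Each cell has expected count at least $L^{-1}\ln^2n$, so this event has probability $O(n^{-2})$. All final estimates are truncated to $[0,1]$. In the analysis we may therefore supply missing observations by independent copies.

The subsamples are then independent Poisson processes with intensity $2^Ng$, and their points with $\Delta'=1$ have intensity $2^Np$. On $I\times J$,
$$g(x,t)=\frac{|I|\int_Jf(x,z)dz}{\int_{I\times J}f},\qquad p(x,t)=g(x,t)\frac{\int_JS(z|x)f(x,z)dz}{\int_Jf(x,z)dz}.$$
Let $\hat g$ and $\hat p$ be $2^{-N}$ times the two counting measures. *Within one product, each such measure is taken from a different subsample.*

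Fix an $x$-cell $I$ of level $\kappa_0$. Write $\langle v,w\rangle:=|I|^{-1}\int_{I\times[0,1]}vw$, and let $\|\cdot\|_1$, $\|\cdot\|_2$ be the corresponding norms. The target is $m_I:=\langle S,1\rangle$. Put $u:=1-g$. For a fixed function $F$,
$$\|p-gS\|_1\lesssim2^{-E},\qquad \operatorname{Var}\langle F,\hat g\rangle+\operatorname{Var}\langle F,\hat p\rangle\lesssim2^{-E}\|F\|_2^2. \tag{3.1}$$
The first bound holds because the oscillations of $S(\cdot|x)$ over the time cells sum to at most one. Thus the bias to be removed is essentially $\langle S,u\rangle$.

**Smoothing.** The cells $I$ form a $G_1\times\dots\times G_k$ grid with $G:=\min G_q\asymp2^{\kappa_0/k}$. For indices with all $i_q<G_q$, let $\psi_i$ be the step function equal to $\varphi_i$ at the cell centers. These functions are orthonormal. The cell averages of $\varphi_i$ equal $s_i\psi_i$, where
$$s_i=\prod_q\frac{\sin(\pi i_q/2G_q)}{\pi i_q/2G_q}\ge(2/\pi)^k.$$
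Given estimates $\hat m_I$, put $\hat\theta_i:=s_i^{-1}\sum_I\hat m_I\int_I\psi_i$. The part of $m$ with frequencies outside the grid has squared norm $O(G^{-2\alpha})$. So Bessel's inequality gives
$$\sum_i(\mathbb E\hat\theta_i-\theta_i)^2\lesssim\max_I(\mathbb E\hat m_I-m_I)^2+G^{-2\alpha}. \tag{3.2}$$

### 3.2. Rate optimal estimation

Let $k=1$ or $\beta,\gamma\le1$. If $k=1$, replace $\beta$ by $\min(\beta,1)$ and $\gamma$ by $\min(\gamma,1/2)$. By (1.3) this does not change $\rho$. Hence we may assume $\beta,\gamma\le1$ and $c\le1/2$. Take $E:=\lfloor\rho N\rfloor$.

Let $P_\mu$ average over the $x$-cells of level $\mu$, and let $R_l$ average over the time cells of level $l$, with $R_{-1}:=0$. Put $D_{\kappa_0}:=P_{\kappa_0}$, $D_\mu:=P_\mu-P_{\mu-1}$ for $\mu>\kappa_0$, and
$$\Pi_{\mu,l}:=D_\mu(R_l-R_{l-1}),\qquad u_\kappa:=D_\kappa u.$$
We have $P_{\kappa_0}u=0$ and $\|u-P_\mu u\|_\infty\lesssim2^{-c\mu}$. So $u=\sum_{\kappa_0<\kappa\le E/c}u_\kappa+O(2^{-E})$, and only these $\kappa$ are used below.

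A *weight* is a function $v=v_q$ obtained from $v_0:=1$, $\mu_0:=\kappa_0$ by steps
$$v_i=\Pi_{\mu_i,l_i}(v_{i-1}\,R^{(i)}u_{\kappa_i}),\qquad i=1,\dots,q. \tag{3.3}$$
Here $l_i\le E$, and $R^{(i)}$ is the identity or some $R_l$. We require that *the two largest of $\mu_{i-1},\kappa_i,\mu_i$ be equal*, since otherwise $v_i=0$. Replacing each $u$ by $1-\hat g$ gives an unbiased estimate $\hat v$. To a weight we attach
$$\mu:=\mu_q,\qquad\tau:=\max(a\mu_q,l_q),\qquad B:=E-c\sum_{i=1}^q\kappa_i.$$

Let $P=P_\nu R_l$ satisfy $Pv=0$. Direct calculation gives
$$\langle S,v\rangle=\langle gS,\,vPg-P(vg)\rangle+\langle S,v'\rangle, \tag{3.4}$$
$$v':=(\mathrm{Id}-P)\big[uv+vPu-uvPu+uP(uv)\big]. \tag{3.5}$$
The first term in (3.4) is estimated by
$$\hat U(v):=\langle\hat p,\,\hat vP\hat g-P(\hat v\hat g)\rangle.$$
Up to $O(2^{-E})$, the function $v'$ is a signed sum of weights with one or two more steps. So the procedure can be iterated.

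Suppose $\beta>0$. Put $\sigma:=\gamma/\beta$, $\kappa^\dagger:=\kappa_0(1+\sigma)/(1-c)$, and
$$\nu(B):=\max\Big\{\kappa_0,\ \frac B{a+c},\ \frac{B-c\kappa^\dagger}a\Big\}.$$
Start from the weights $\Pi_{\kappa,l}u_\kappa$ and apply the following rules recursively.

* **Rule 0.** If $\tau\ge B$, discard $v$.
* **Rule 1.** If $\tau<B$ and $\mu\le\nu(B)$, use (3.4) with $\nu=\min(\lceil\tau/a\rceil-1,\lfloor\nu(B)\rfloor)$ and $l=\lceil\tau\rceil-1$. Continue with those weights in $v'$ whose value $\tau'$ is at least $\tau$.
* **Rule 2.** If $\tau<B$ and $\mu>\nu(B)$, use (3.4) with $\nu=\max(\kappa_0,\lfloor(B-c\mu)/a\rfloor)$ and $l=\max(0,\lfloor B-c\mu\rfloor)$. Continue only with the weights that make up $vP_{\mu-1}u+vPu$.

The rules depend only on the indices. Let $\hat m_I$ be $\langle\hat p,1\rangle$ plus the signed sum of all statistics $\hat U(v)$ they produce.

For $\beta=0$, let $\hat m_I:=\langle\hat p,1\rangle+\sum\langle\hat p,\hat v\rangle$, where the sum is over $v=\Pi_{\kappa,l}u_\kappa$ with $l<E-c\kappa$.

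In both cases $\hat m$ is the truncation to $[0,1]$ of $\sum_{|i|<\min(G,2^{E/\alpha})}\hat\theta_i\varphi_i$.

**Theorem 3.1.** *If $k=1$ or $\beta,\gamma\le1$, then*
$$\sup_{\mathcal P}\mathbb E\int(\hat m-m)^2\lesssim n^{-2\rho}(\ln n)^C.$$
*Consequently, in these cases $n^{-2\rho}$ is the minimax rate up to a logarithmic factor.*

### 3.3. Adaptive estimation with the oracle's constant

Above the threshold (1.3) a simpler correction suffices. Fix $e_0\in(0,1/2]$ and $\gamma_0\in(0,1]$. Take $E:=\lfloor e_0N\rfloor$ and $N':=N-\lceil\sqrt N\rceil$.

In this subsection $P_\mu$ is the orthogonal projection, in $x$, onto polynomials of degree at most $k$ on the $x$-cells of level $\mu$. The operators $D_\mu$ and $\Pi_{\mu,l}$ are defined from it as before. Let $H:=\sum_{\mu+l\le N'}\Pi_{\mu,l}$ be the projection onto a hyperbolic cross [2], and let $A$ average over base cells. With $\hat u:=A\hat g-\hat g$, define
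$$\hat v_0:=1,\qquad\hat v_i:=H(\hat v_{i-1}\hat u),\qquad \hat m_I:=2^{-E}\sum_J\bar\Delta'_{I\times J}+\sum_{i=1}^{\lceil k/\gamma_0\rceil}\langle\hat p,\hat v_i\rangle. \tag{3.6}$$
Here $\bar\Delta'_{I\times J}$ is the mean of $\Delta'$ over *all* observations in the base cell.

Set aside $\lfloor n/\ln n\rfloor$ observations. Apply the construction separately to the remaining and to the set-aside data. This gives coefficients $\hat\theta_i$ and $\hat\theta_i'$, with grid sizes $G$ and $G'$. Consider the Pinsker filters [10]
$$\hat m_b:=\sum_i\big(1-(|i|/b)^{\alpha'}\big)_+\hat\theta_i\varphi_i,$$
where $b\in[1,G'/\ln n]$ and $\alpha'\in[1/\ln n,\ln n]$ range over the integer powers of $1+1/\ln n$. Let $\check m$ be the filter closest in $L_2$ to $m':=\sum_{|i|\le G'/\ln n}\hat\theta'_i\varphi_i$, truncated to $[0,1]$. This estimator depends only on $k$, $e_0$ and $\gamma_0$.

Let $d(S,f):=\int_{[0,1]^{k+1}}S(1-S)/f$ be the coefficient of difficulty of [4]. Let $\omega_k$ be the volume of the part of the unit ball in the positive orthant, and put
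$$P_k(\alpha,Q):=\Big[\frac{Q(2\alpha+k)}k\Big]^{\frac k{2\alpha+k}}\Big[\frac{\omega_k\alpha}{\pi^k(\alpha+k)}\Big]^{\frac{2\alpha}{2\alpha+k}}.$$

**Theorem 3.2.** *Let $k\ge1$, $\beta>0$, $\gamma\ge\gamma_0$ and $\rho_0<e_0<2\rho_0$, and let (1.3) be strict. Then for every $d_0>0$,*
$$\sup_{\mathcal P:\ d(S,f)\le d_0}\mathbb E\int(\check m-m)^2\le P_k(\alpha,Q)\,(d_0/n)^{2\alpha/(2\alpha+k)}(1+o(1)).$$

The choice $e_0=1/2$ serves all $\alpha>k/2$ at once. For $k=1$ the constant is the one in the oracle's lower bound [4, Theorem 2.1]. We do not reprove that bound for the class $\mathcal P$. The differentiability assumption of [4] implies $\beta=\gamma=1/2$, for which (1.3) is strict for all $\alpha$.

## 4. Conclusions and further research

1. If $\beta+2\gamma\ge k$, then (1.3) holds for all $\alpha$. Otherwise the classical rate is lost for large $\alpha$. This identifies how far smoothness of the nuisance functions can be untied from smoothness of the regression.

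2. Monotonicity can replace smoothness in time. For $k=1$ and $\gamma\ge1/2$, the classical rate is attained up to a logarithm even if $S$ has no smoothness in the predictor and $f$ has none in time.

3. Several problems remain open: the exact logarithmic factor, adaptation below the threshold, and the rate below the threshold when $k\ge2$ and $\max(\beta,\gamma)>1$. In the last case we have only the lower bound. Our estimators are asymptotic constructions, and we have not studied them in small samples.

## Appendix: Proofs

For real $N>0$ and $0<E\le\rho N$ put
$$V:=N-DE,\qquad\lambda_q:=\frac E{a+qc},\qquad W_q:=(1+a)\lambda_q,\qquad Y_q:=W_q-N.$$
With $\sigma=\gamma/\beta$, definition (1.2) gives
$$E\le\rho_1N\iff Y_1\le V,\qquad E\le\rho_{q+1}N\iff(q+1)Y_q-\sigma W_q\le V\quad(q\ge1,\ \sigma<1/2). \tag{A.1}$$
The same holds with strict inequalities.

**Lemma A.1.** *We have $V\ge0$, $Y_1\le V$ and $W_q\le W_1\le2(N-E)$. If $\beta>0$, then for all $q\ge1$,*
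$$q(Y_q)_++(Y_q-\sigma W_q)_+\le V. \tag{A.2}$$

*Proof.* The first claims follow from $E\le\rho_0N$, (A.1) and $D\ge2$. For (A.2) it suffices to bound $qY_q$ and $(q+1)Y_q-\sigma W_q$ by $V$.

Let $\sigma<1/2$. For $q\ge2$ we have $q/(1+q\sigma)\le(q-\sigma)/(1+(q-1)\sigma)$, that is,
$$qY_q\le qY_{q-1}-\sigma W_{q-1}. \tag{A.3}$$
Both bounds now follow from (A.1).

Let $\sigma\ge1/2$. Then $Y_q-\sigma W_q\le W_q/2-N\le0$. Also $qY_q-Y_1=(q-1)[W_1/(1+q\sigma)-N]\le0$. ∎

### Proof of Theorem 2.1

Let $j$ be the smallest index with $\rho_j=\rho$, and put $\varepsilon:=n^{-\rho}$. Divide $[0,1]^k$ into cubes $\mathsf H$ of side $h\asymp\varepsilon^{1/\alpha}$. Let $\phi_{\mathsf H}$ be rescaled copies of a nonzero smooth bump supported in $[1/4,3/4]^k$.

For each $\omega\in\{0,1\}^{h^{-k}}$ we construct a prior on $\mathcal P$ under which
$$m=\tfrac12+c_1s\sum_{\mathsf H}\omega_{\mathsf H}\phi_{\mathsf H},\qquad s:=c_0\varepsilon. \tag{A.4}$$
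Here $c_1>0$ is fixed and $c_0$ is small. The Sobolev sum of (A.4) is $O(s^2h^{-2\alpha})=O(c_0^2)$, by interpolation between $L_2$ and a power of the Laplacian. So Assumption 2.1 holds.

By Assouad's lemma [14, Theorem 2.12], (2.1) follows if changing one coordinate of $\omega$ changes the mixture law of the data by at most 1 in squared Hellinger distance.

If $j=0$, take $f=1$ and $S=1-t+s\zeta_0(t)\sum\omega_{\mathsf H}\phi_{\mathsf H}(x)$, where $\zeta_0\ge0$ is a nonzero smooth bump supported in $[1/4,3/4]$. This model is in $\mathcal P$ because $\beta\le\alpha$. The squared distance is $O(nh^ks^2)=O(c_0^2)$. From now on $j\ge1$.

**Step 1: scales.** Put $J:=\max(j,2)$ and $\delta_1:=\varepsilon^{1/(\beta+(J-1)\gamma)}$. Put $\delta_2:=\delta_1$ if $j=1$, and $\delta_2:=\delta_1^{1-\sigma}$ otherwise. Let $K_i:=\delta_i^{-k-\beta}$. The definition of $\rho_j$ gives
$$nh^k\varepsilon^2\,(n/K_1)^{j-1}(n/K_2)\asymp1. \tag{A.5}$$

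We claim that $K_2/n$ is a positive power of $n$. Use the notation of Lemma A.1 with $N=1$ and $E=\rho$. If $j=1$, then $K_2/n=n^V$ with $V>0$. If $j\ge2$, then $K_2/n=n^{V-(j-1)Y_{j-1}}$. This exponent is positive by $\rho<\rho_{j-1}$, (A.1) and (A.3).

Since $h^{-k-\beta}\lesssim n^{D\rho}\le n$, we also get $\delta_2=o(h)$.

**Step 2: blocks.** Take smooth nonnegative $\chi$ and $\xi$, compactly supported in $(-1,1)^k$, with
$$\sum_{b\in\mathbb Z^k}\chi(\cdot-b)=1,\qquad\sum_{v\in\mathbb Z^k}\xi^J(\cdot-v)=1.$$
Put $\chi_b(x):=\chi(x/\delta_2-b)$, $\xi_v(x):=\xi(x/\delta_1-v)$ and $I_b:=\delta_2(b+(-3,3)^k)$. Keep only those $b$ for which $\chi_b\phi_{\mathsf H}\not\equiv0$ for some $\mathsf H$. This $\mathsf H$ is unique and contains $I_b$.

Color $b$ by its residue modulo 6. Cubes $I_b$ of one color are disjoint. Divide $[1/4,3/4]$ into $2\cdot6^k$ equal intervals, and give each color an *active* interval and a *twin* interval. Divide each active interval into $\lceil\delta_2^{-\beta}\rceil$ equal *slots*.

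A *block* $\mathsf B$ is the product of some $I_b$ and a slot of its color. Its twin $\mathsf B'$ is its translate to the twin interval. All blocks and twins are disjoint and have volume $\asymp1/K_2$.

Define the complex function
$$\zeta(t):=\sum_{l=1}^Je^{2\pi\mathrm il/J}\zeta_0(Jt-l+1).$$
Then $\int\zeta^q=0$ for $1\le q<J$, while $\zeta^J\ge0$ and $\int\zeta^J>0$. Divide the middle third of the slot into $\lceil(\delta_2/\delta_1)^\beta\rceil$ equal intervals, and place a copy $\zeta_r$ of $\zeta$, rescaled in time, on each.

Let $\psi_\nu$ enumerate the products $\xi_v(x)\zeta_r(t)$ for which the support of $\xi_v$ meets that of $\chi_b$. They are supported in $\mathsf B$ and have bounded overlap. Put
$$A:=\phi_{\mathsf H}\chi_b,\qquad\Phi_{\mathsf B}:=A\sum_\nu\psi_\nu^J=A\sum_r\zeta_r^J.$$
Summing over the blocks above $\mathsf H$ gives $\sum_{\mathsf B}\int\Phi_{\mathsf B}\,dt=c_1\phi_{\mathsf H}$ for a constant $c_1>0$. Finally, let $\vartheta(t)$ be a rescaled fixed smooth function that is supported in the slot, equals 1 on its middle third, and has integral zero.

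Consider pairs $\mathbf p=(u,e)$ of real smooth functions supported in $\mathsf B$ with $\int e(x,t)dt=0$ for all $x$. Use the norm
$$\|\mathbf p\|:=\sup_t\|u(\cdot,t)\|_{H^\gamma}+\sup_t\|e(\cdot,t)\|_{H^\beta}+\|\partial_te\|_\infty.$$
Let $\Omega$ be the ball of a small fixed radius $\eta<1/16$. Given a point of $\Omega$ for each block, define the model as follows.

* On $\mathsf B$, set $f=1+u$ and $S=1-t+e+s\omega_{\mathsf H}\Phi_{\mathsf B}$.
* On $\mathsf B'$, set $S=1-t$ and let $f$ be 1 minus the translate of $u$.
* Elsewhere, set $f=1$ and $S=1-t$.

The $H^\beta$ norm and the time derivative of $s\Phi_{\mathsf B}$ are $O(s\delta_1^{-\beta})=O(c_0)$. At a fixed $t$, different blocks have disjoint supports. So for small $\eta$ and $c_0$ the model lies in $\mathcal P$. It has a uniform $X$, a conditional density of $T$ in $[1/2,3/2]$, and the regression (A.4).

**Step 3: imitating a change of the regression.** Fix a block and a large integer $M$. Suppose $\mathsf B\cup\mathsf B'$ contains $n_0\le M$ observations, and translate those in $\mathsf B'$ back to $\mathsf B$. This gives points $w_i=(x_i,t_i)$, with signs $\iota_i=1$ for $\mathsf B$ and $\iota_i=-1$ for $\mathsf B'$.

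Treat $s\in[0,c_0\varepsilon]$ as a variable. The likelihood ratio with respect to $u=e=s=0$ is
$$\Lambda_s(\mathbf p)=\prod_i(1+\iota_iu(w_i))\prod_i\big(1+a_i(e+s\Phi_{\mathsf B})(w_i)\big).$$
For points of $\mathsf B$, $a_i$ equals $1/(1-t_i)$ if $\Delta_i'=1$ and $-1/t_i$ otherwise. For points of $\mathsf B'$, $a_i=0$. The ratio is bounded above and away from zero. Put
$$b_i:=\frac{a_i}{1+a_i(e+s\Phi_{\mathsf B})(w_i)},\qquad z_{i\nu}:=\frac{\iota_i(1+u(w_i))}{1+\iota_iu(w_i)}\psi_\nu(w_i).$$
If $b_i\ne0$, then $z_{i\nu}=\psi_\nu(w_i)$. Hence
$$\partial_s\Lambda_s=\Lambda_s\sum_ib_iA(x_i)\sum_\nu z_{i\nu}^J.$$

Let $\epsilon_{l\nu}$ be independent random signs. For $1\le l,q<J$ set
$$g_l:=\sum_\nu\epsilon_{l\nu}\psi_\nu,\qquad e_q:=A\sum_\nu\epsilon_{1\nu}\cdots\epsilon_{q\nu}\psi_\nu^{J-q}.$$
Also set $g_J:=\sum_\nu\epsilon_{1\nu}\cdots\epsilon_{J-1,\nu}\psi_\nu$ and $e_J:=A\vartheta$. Every $e_q$ has zero integral in time.

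Let $\mathcal D_q$ be $1/q!$ times the expectation, over the signs, of the mixed derivative of order $q+1$ at $\mathbf p$ in the directions
$$(0,e_q),\quad((1+u)g_1,0),\ \dots,\ ((1+u)g_q,0).$$
The directions are held fixed, and complex ones are handled by multilinearity. Let $\mathfrak s_q$ be the $q$th elementary symmetric polynomial, and let $z_\nu:=(z_{i\nu})_i$. Averaging over the signs leaves only equal indices $\nu$, so
$$\mathcal D_q\Lambda_s=\Lambda_s\sum_ib_iA(x_i)\sum_\nu z_{i\nu}^{J-q}\,\mathfrak s_q(z_\nu),\qquad q<J.$$
For $q=J$ the same formula holds with $\vartheta(t_i)$ in place of $z_{i\nu}^{J-q}$.

Let a prime denote omission of the $i$th variable, so that $\mathfrak s_q=\mathfrak s_q'+z_{i\nu}\mathfrak s'_{q-1}$. The following sum telescopes:
$$\sum_{q=1}^{J-1}(-1)^{q-1}z_{i\nu}^{J-q}\mathfrak s_q=z_{i\nu}^J+(-1)^Jz_{i\nu}\mathfrak s'_{J-1}.$$
Since $\vartheta(t_i)z_{i\nu}=z_{i\nu}$, adding $(-1)^{J-1}\vartheta(t_i)\mathfrak s_J$ turns the right side into $z_{i\nu}^J+(-1)^{J-1}\vartheta(t_i)\mathfrak s_J'$.

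Define $\mathcal D:=\operatorname{Re}\sum_{q=1}^j(-1)^{q-1}\mathcal D_q$. Using the first identity for $j=1$ and the second for $j\ge2$, we get
$$|\partial_s\Lambda_s-\mathcal D\Lambda_s|\le C\,I(\mathcal E). \tag{A.6}$$
Here $\mathcal E$ is the event that $n_0\ge j+1$ and some $j$ of the points lie in the support of one $\psi_\nu$. Under the reference law the points are uniform on $\mathsf B$. Hence $\mathcal E$ has probability at most $C(K_2/K_1)^{j-1}I(n_0>j)$.

**Step 4: priors.** The directions built from $g_l$ have norm $O(\delta_1^{-\gamma})$. The direction $e_q$ has norm $O(\delta_1^{-\beta})$ for $q<J$, and $e_J$ has norm $O(\delta_2^{-\beta})$. By Step 1, the product of the norms in each $\mathcal D_q$, $q\le j$, is $O(1/\varepsilon)$.

For real directions $\mathbf p_0,\dots,\mathbf p_q$ of norm at most one, $\Lambda_s(y\mathbf p+\sum_ly_l\mathbf p_l)$ is a polynomial of degree at most $2M$ in $(y,y_0,\dots,y_q)$. By Lagrange interpolation, its mixed derivative at $(1,0,\dots,0)$ is a fixed linear combination of its values on a fixed grid in $[0,\eta/(q+2)]^{q+2}$. On this grid the argument belongs to $\Omega$. Therefore
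$$\mathcal D\Lambda_s(\mathbf p)=\sum_{\mathbf p'\in\Omega}\mathcal K(\mathbf p,\mathbf p')\Lambda_s(\mathbf p'),\qquad\sum_{\mathbf p'}|\mathcal K(\mathbf p,\mathbf p')|\le\frac{C_0}\varepsilon,\qquad\sum_{\mathbf p'}\mathcal K(\mathbf p,\mathbf p')=0.$$
The sums are finite. The kernel $\mathcal K$ depends neither on $s$, nor on $n_0\le M$, nor on the data.

Let $\pi_0$ be the discrete probability measure proportional to $\sum_{l\ge0}(\varepsilon/2C_0)^l|\mathcal K|^l(0,\cdot)$. Then $\pi_0|\mathcal K|\le(2C_0/\varepsilon)\pi_0$. The measure $\pi_s:=\pi_0\exp(-s\mathcal K)$ has mass one and satisfies
$$|\pi_s-\pi_0|\le(\exp(2C_0s/\varepsilon)-1)\pi_0.$$
For small $c_0$ it is thus a probability measure. Moreover,
$$\frac d{ds}\int\Lambda_s\,d\pi_s=\int(\partial_s\Lambda_s-\mathcal D\Lambda_s)\,d\pi_s.$$
By (A.6), the squared Hellinger distance between the mixtures at $s$ and at $0$ is at most $Cs^2(K_2/K_1)^{j-1}I(n_0>j)$.

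**Step 5: the whole sample.** Give the blocks independent priors $\pi_{s\omega_{\mathsf H}}$. The probability of $\mathsf B\cup\mathsf B'$ is $2|\mathsf B|$ for all parameter values. Given the assignment of observations to these sets, different blocks are independent.

Squared Hellinger distance is subadditive over products, and $\mathbb P(n_0\ge l)\le(2n|\mathsf B|)^l$. One coordinate of $\omega$ affects $O(h^kK_2)$ blocks. So the squared distance is at most
$$Ch^kK_2\big[s^2(K_2/K_1)^{j-1}(n/K_2)^{j+1}+(n/K_2)^{M+1}\big].$$
By Step 1 we can choose $M$ so that the second term is $o(1)$. By (A.5) the first is $O(c_0^2)$. Choosing $c_0$ small proves Theorem 2.1. ∎

### Proof of Theorem 3.1

We need two lemmas. The first bounds variances.

**Lemma A.2.** *For a weight (3.3) put $\mathcal C(v):=\sum_i(\min(\kappa_i,\mu_i)+l_i-N)_+$. If $q$ is bounded, then*
$$\operatorname{Var}\langle\hat p,\hat v\rangle\lesssim2^{\mathcal C(v)-E},\qquad\operatorname{Var}\hat U(v)\lesssim2^{\mathcal C(v)+(\nu+l-N)_+-E}.$$

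*Proof.* Let $M_i:=\sup_w\mathbb E\hat v_i^2(w)$. Let $k_w$ be the kernel of $\Pi_{\mu_i,l_i}$ at $w$, so that $\|k_w\|_2^2\lesssim2^{\mu_i+l_i-\kappa_0}$. By (3.1), the variance of $\hat v_i(w)$ given $\hat v_{i-1}$ is at most $C2^{-E}\|D_{\kappa_i}(\hat v_{i-1}k_w)\|_2^2$.

The operator $D_{\kappa_i}$ is a contraction. If $\kappa_i<\mu_i$, the Cauchy–Schwarz inequality gains a further factor $C2^{\kappa_i-\mu_i}$, because the $x$-support of $k_w$ has volume $O(2^{-\mu_i})$. The conditional mean of $\hat v_i(w)$ has second moment $O(M_{i-1})$. Hence
$$M_i\lesssim M_{i-1}\big(1+2^{\min(\kappa_i,\mu_i)+l_i-N}\big),$$
and all $M_i\lesssim2^{\mathcal C(v)}$.

The same conditioning gives, for a fixed $F$,
$$\operatorname{Var}\langle F,\hat v_i\rangle\le C2^{-E}M_{i-1}\|F\|_2^2+\operatorname{Var}\langle(R^{(i)}u_{\kappa_i})\Pi_{\mu_i,l_i}F,\hat v_{i-1}\rangle.$$
By induction this is $O(2^{\mathcal C(v)-E}\|F\|_2^2)$.

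Now let $\hat w:=\hat vP\hat g-P(\hat v\hat g)$. One more conditioning multiplies the pointwise bound by $C(1+2^{\nu+l-N})$ and preserves the bound for linear functionals. Finally, (3.1) gives
$$\operatorname{Var}\langle\hat p,\hat w\rangle\le C2^{-E}\sup\mathbb E\hat w^2+\operatorname{Var}\langle p,\hat w\rangle,$$
and likewise with $\hat v$ in place of $\hat w$. ∎

The second lemma shows where the exponents (1.2) come from.

**Lemma A.3.** *Let $\beta>0$. Let real numbers satisfy $\kappa_1\ge\kappa_0$, $0\le\kappa_i\le\kappa_1$ for $2\le i\le q$, and $B:=E-c\sum_{i\ge1}\kappa_i\ge a\kappa_1$. Put $y(\kappa):=(\kappa+B-N)_+$ and $F:=\sum_{i\ge2}y(\kappa_i)$.*

*(i) For $\nu=B/(a+c)$ and for $\nu=(B-c\kappa^\dagger)/a$,*
$$F+y(\min(\kappa_1,\nu))+y(\nu)\le V.$$

*(ii) If $B/(a+c)\le\mu\le\kappa_1$, then $F+y(\mu)+\max(0,r_1,r_2)\le V$, where*
$$r_1:=(1+a)\frac{B-c\mu}a-N,\qquad r_2:=(1-c)\frac{B-a\mu}c+B-N.$$

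*Proof.* (i) The left side is convex in $(\kappa_1,\dots,\kappa_q)$ on each of the polytopes $\{\kappa_1\le\nu\}$ and $\{\kappa_1\ge\nu\}$. It suffices to check their vertices.

*The face $\kappa_1=\kappa_0$.* Here only $y(\nu)$ can be nonzero, and $B\le E-c\kappa_0$. For the two choices of $\nu$, the sum $\nu+B$ is at most, respectively,
$$W_1+\frac c{a+c}[E-(1+a+c)\kappa_0]\quad\text{and}\quad W_1+\sigma[W_1-(1+a)\kappa_0-\kappa^\dagger].$$
Both brackets are nonpositive, since $E\le\kappa_0$ and $W_1\le2\kappa_0$. Hence $y(\nu)\le(Y_1)_+\le V$.

At any other vertex each $\kappa_i$ equals $0$ or $\kappa_1$, and either $a\kappa_1=B$ or $\kappa_1=\nu$. Delete the zeros, and let $q$ count the remaining coordinates. Write $\lambda,W,Y$ for $\lambda_q,W_q,Y_q$. In each case we bound the value by the left side of (A.2).

*Vertex I: $\kappa_1=\lambda$ and $B=a\lambda$.* The value is $(q-1)Y_++2(Y-(\lambda-\nu))_+$. It suffices to show $2(\lambda-\nu)\ge\min(\sigma W,Y)$.

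For the second choice of $\nu$, we have $2(\lambda-\nu)=2\sigma\kappa^\dagger\ge\sigma W$. For the first, $2(\lambda-\nu)=2\sigma\lambda/(1+\sigma)$. This is at least $\sigma W$ if $(1+a)(1+\sigma)\le2$. Otherwise it exceeds $(1-a)\lambda=W-2B\ge Y$.

*Vertex II: $\kappa_1=\nu$.* Here $\nu\le\lambda$ and $Y=(1-qc)\lambda-\kappa_0$. The value is the positive part of
$$(q+1)[(1-qc)\nu-\kappa_0]=(q+1)[Y-(1-qc)(\lambda-\nu)]. \tag{A.7}$$
It vanishes unless $Y>0$. Since $N\ge2E$, the inequality $Y>0$ implies $2qc<1$.

For the first choice, $\nu=\lambda_{q+1}$, and (A.7) equals
$$qY+\frac{Y-(q+1)\sigma\kappa_0}{1+(q+1)\sigma}\le qY+(Y-\sigma W)_+.$$

For the second choice, $\lambda-\nu=\sigma\kappa^\dagger/(1+q\sigma)$. Also
$$(q+1)(1-qc)-2(1-c)=(q-1)(1-(q+2)c)\ge0.$$
Therefore
$$(q+1)(1-qc)(\lambda-\nu)\ge\frac{2\sigma\kappa_0(1+\sigma)}{1+q\sigma}\ge\frac{\sigma W_1(1+\sigma)}{1+q\sigma}=\sigma W.$$
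This proves (i).

(ii) Drop the constraint $\kappa_1\ge\kappa_0$. The left side is convex in $(\mu,\kappa_1,\dots,\kappa_q)$. At a vertex each $\kappa_i$ is $0$ or $\kappa_1$, and two of the three inequalities $B/(a+c)\le\mu\le\kappa_1\le B/a$ are equalities.

If $\mu=B/(a+c)$, then $r_1=r_2=(1+a)\mu-N\le y(\mu)$, and we are back at Vertex I or II. Otherwise $\mu=\kappa_1=\lambda_q$, $r_1=Y_q-\sigma W_q$ and $r_2<0$. Then (A.2) applies. ∎

We now prove the theorem, first for $\beta>0$. Each step (3.3) lowers $B$ by at least $c\kappa_0\ge cE$. So the recursion has bounded depth and produces $O(N^C)$ weights.

We have $\|v\|_\infty\lesssim2^{B-E}$. Smoothness of $S$ in $x$ and its monotonicity in $t$ give
$$\|S-P_\nu S\|_\infty\lesssim2^{-a\nu},\qquad\|S-R_lS\|_1\le2^{-l}. \tag{A.8}$$
It follows that
$$|\langle S,v\rangle|\lesssim2^{B-\tau-E}\quad\text{whenever }\tau>a\kappa_0. \tag{A.9}$$

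Call a weight *regular* if $\tau>a\kappa_0$ and $l_i,a\kappa_i\le\tau$ for all $i\ge1$. The initial weights are regular. Every weight passed on by the rules has $\tau>a\kappa_0$, so Rule 0 discards only terms of size $O(2^{-E})$.

**Bias under Rule 1.** Let $v$ be regular. Then $\nu\ge\kappa_0$. Also $Pv=0$, since either $l=l_q-1$ or $\nu<\mu$.

The functions $vPu$ and $P(uv)$ are sums of weights with one new step. In that step the $x$-levels are at most $\max(\mu,\nu)\le\tau/a$, and the time level is at most $\tau$. In any step, $\kappa_i\le\max(\mu_{i-1},\mu_i)$. Thus every weight of $v'$ with $\tau'\ge\tau$ is regular.

Consider a weight of $v'$ with $\tau'<\tau$ and final levels $(\mu',l')$. Then $l'\le l$, and so the factor $\mathrm{Id}-P$ forces $\mu'>\nu$. Since $a\mu'<\tau$, we must have $\nu=\lfloor\nu(B)\rfloor\ge\mu$. Hence the last step has $\kappa=\mu'>\max(\kappa_0,B/(a+c))$, and
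$$B'\le B-c\mu'<a\mu'\le\tau'.$$
By (A.9) this weight contributes $O(2^{-E})$.

**Bias under Rule 2.** Here $\mu>\kappa_0$ and $B<(a+c)\mu$. So $\nu<\mu$ and $Pv=0$. Since $\mu\le\max_i\kappa_i$, we have $a\mu<B\le E-c\mu$. Therefore $\mu<\lambda_1\le2\kappa_0$, and
$$B-a\mu<c\min(\kappa^\dagger,2\kappa_0). \tag{A.10}$$

Write $u=u^-+u^+$ with $u^-:=P_{\mu-1}u$. Then $P(u^-v)=0$. So the bracket in (3.5) equals
$$u^-v+vPu-u^-vPu$$
plus a function of sup-norm $O(2^{B-E-c\mu})$. That function contributes $O(2^{-E})$, because $\|S-PS\|_1\lesssim2^{c\mu-B}$ by (A.8).

The three displayed terms lie in the range of $D_\mu$, so $P$ annihilates them. The third contributes $O(2^{B-E-2c\kappa_0-a\mu})=O(2^{-E})$ by (A.10). The first two are retained.

Call the retained weights the *children* of $v$. They have the same $\mu$ and $B'=B-c\kappa$, so they fall under Rule 0 or Rule 2. By (A.10), Rule 2 applies to a child only if $\kappa<(B-a\mu)/c<\kappa^\dagger$, and all children of a child fall under Rule 0. In particular, Rule 1 is applied only to regular weights.

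Together with (3.1), these bounds give
$$|\mathbb E\hat m_I-m_I|\lesssim N^C2^{-E}. \tag{A.11}$$

**Variance.** We show that every statistic used satisfies $\mathcal C(v)+(\nu+l-N)_+\le V$.

Let $v$ be regular with $\tau<B$, and let $\kappa^*:=\max_i\kappa_i$. Use the function $y$ of Lemma A.3. Since $l_i<B$, we have $\mathcal C(v)\le\sum_iy(\min(\kappa_i,\mu_i))$.

If $\mu_i<\mu_{i-1}$, then $\kappa_i=\mu_{i-1}$, and the $i$th term is smaller than $y(\kappa_i)$ by $y(\mu_{i-1})-y(\mu_i)$. The sequence $\mu_i$ reaches $\kappa^*$ and ends at $\mu$, so these savings total at least $y(\kappa^*)-y(\mu)$. After relabeling $\kappa^*$ as $\kappa_1$, we obtain
$$\mathcal C(v)\le F+y(\mu).$$

Under Rule 1, $\mu\le\min(\kappa^*,\nu(B))$ and $(\nu+l-N)_+\le y(\nu(B))$. Since $y(\kappa_0)=0$, Lemma A.3(i) applies.

Under Rule 2, $(\nu+l-N)_+\le(r_1)_+$, because $\kappa_0+l\le N$. So Lemma A.3(ii) applies.

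Now take a child of $v$ that is not discarded. Its last time level is below $B-c\kappa$. So its total is at most
$$F+y(\mu)+\big((1-c)\kappa+B-N\big)_++\big(r_1-(1+a)\sigma\kappa\big)_+.$$
The third term is at most $(r_2)_+$. It is also at most $(1-c)\kappa^\dagger-\kappa_0=\sigma\kappa_0\le(1+a)\sigma\kappa$. Hence the last two terms sum to at most $\max(0,r_1,r_2)$, and Lemma A.3(ii) applies again.

Lemma A.2 now gives
$$\operatorname{Var}\hat m_I\lesssim N^C2^{V-E}. \tag{A.12}$$

**The case $\beta=0$.** An omitted weight contributes $O(2^{-c\kappa-l})=O(2^{-E})$ to the bias. A retained weight leaves $\langle S,uv\rangle=O(2^{-2c\kappa_0})$. This is $O(2^{-E})$ because $E/c=W_1\le2\kappa_0$. A retained weight also has $\kappa+l-N\le E/c-N=Y_1\le V$. So (A.11) and (A.12) hold here too.

**Conclusion.** The $\hat m_I$ are independent, so
$$\operatorname{Var}\hat\theta_i\lesssim N^C2^{V-E-\kappa_0}=N^C2^{-DE}.$$
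Since $\kappa_0\ge Ek/\alpha$, we have $G\gtrsim2^{E/\alpha}$. The estimator uses $O(2^{Ek/\alpha})$ coefficients, and the squares of the omitted ones sum to $O(2^{-2E})$. With (3.2) and (A.11), the MISE is $O(N^C2^{-2E})$. Theorem 3.1 is proved. ∎

### Proof of Theorem 3.2

We may assume $\beta,\gamma\le k$, since lowering either to $k$ keeps (1.3) strict. Put $M:=\lceil k/\gamma_0\rceil$. We first analyze (3.6) for a sample of size $n$.

**Bias.** Since $\mathbb E\hat u=u$, the means $v_i:=\mathbb E\hat v_i$ satisfy $v_i=H(uv_{i-1})$. Given nonzero cell counts, the first term of (3.6) has mean $\langle p,1\rangle$. Further,
$$g\sum_{i=0}^Mv_i=1-\sum_{i=0}^{M-1}(\mathrm{Id}-H)(uv_i)-uv_M. \tag{A.13}$$
We have $\|u\|_\infty\lesssim2^{-\kappa_0\gamma_0/k}$, and $H$ has norm $O(N^2)$ on $L_\infty$. Hence the $v_i$ are bounded and $\|uv_M\|_\infty\lesssim N^C2^{-E}$.

Call $w$ *admissible* if $w=\sum_{\nu=\kappa_0}^Nw_\nu$ with two properties, uniformly in $t$:

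* $w_\nu(\cdot,t)$ has $H^\gamma$ norm $O(N^C)$ on each $x$-cell of level $\nu$;
* $\|w_\nu\|_\infty\lesssim N^C2^{-c\nu}$ for $\nu>\kappa_0$.

Multiplication by $u$ preserves admissibility. For an admissible $w$ and $\mu>\kappa_0$,
$$\|D_\mu w\|_\infty\lesssim N^C2^{-c\mu}. \tag{A.14}$$
To see this, use Taylor's theorem for the terms with $\nu<\mu$ and the sup-norm bound for the others. For the same reasons, $D_{\kappa_0}w$ differs by $O(N^C2^{-c\kappa_0})$ from a Taylor polynomial of $w_{\kappa_0}$.

A polynomial of degree at most $k$ that is bounded by $2^{-c\mu}$ on a cell of level $\mu$ has bounded $H^\gamma$ norm there. Therefore $H$ also preserves admissibility, and (A.14) holds for every $uv_i$.

As in (A.8), $\|\Pi_{\mu,l}S\|_1\lesssim2^{-l}$, and also $\|\Pi_{\mu,l}S\|_1\lesssim2^{-a\mu}$ if $\mu>\kappa_0$. If $\mu+l>N'$, then
$$\max(a\mu,l)+c\mu\ge N'\frac{a+c}{1+a}.$$
This is immediate for $\mu\ge N'/(1+a)$, and otherwise follows from $l+c\mu>N'-(1-c)\mu$. For $\mu=\kappa_0$, the omitted blocks have $l>E-\lceil\sqrt N\rceil$.

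Pair (A.13) with $S$, sum over the omitted blocks, and use (3.1). The bias of $\hat m_I$ is at most
$$CN^C2^{\sqrt N}\big(2^{-E}+2^{-N(a+c)/(1+a)}\big).$$
This is $O(n^{-\rho_0-\eta})$ for some $\eta>0$. The same bound holds for $G^{-\alpha}$, because $e_0<2\rho_0$. By (3.2), the total squared bias of the coefficients is $O(n^{-2\rho_0-2\eta})$.

**Variance of the correction.** Let $M_i:=\sup_w\mathbb E\hat v_i^2(w)$. Conditioning as in Lemma A.2 gives
$$M_i\lesssim N^C(\|u\|_\infty^2+2^{N'-N})M_{i-1}.$$
So $M_i\lesssim N^C2^{-\sqrt N}$ for $i\ge1$. It also gives
$$\operatorname{Var}\langle F,\hat v_i\rangle\le C2^{-E}M_{i-1}\|F\|_2^2+\operatorname{Var}\langle uHF,\hat v_{i-1}\rangle.$$
Thus $\operatorname{Var}\langle p,\hat v_i\rangle\lesssim2^{-E}(M_{i-1}+\|u\|_\infty^2)$ for $i\ge2$.

For $i=1$, let $A'$ average over the cells of levels $(\kappa_0,N'-\kappa_0)$. Since $HA'=AA'=A'$,
$$\operatorname{Var}\langle p,\hat v_1\rangle\lesssim2^{-E}\|(\mathrm{Id}-A)Hp\|_2^2\le2^{-E}\|p-A'p\|_2^2.$$
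The last norm is bounded by a negative power of $n$. This follows from (3.1), the bound on $u$, monotonicity of $S$, and $\beta>0$.

Hence the correction in (3.6) has variance $O(N^C2^{-\sqrt N-E})=o(1/(n|I|))$. The corrections are independent over $I$. So their contribution to any unit linear combination of the $\hat\theta_i$ has variance $o(1/n)$.

**Variance of the main term.** Let $\bar f:=Af$ and $\bar S:=A(fS)/Af$. By Chernoff's inequality, outside an event of probability $O(n^{-2})$ all cell counts equal $n2^{-N}\bar f(1+o(1))$.

Given such counts, the first terms of (3.6) are independent over $I$. Their variances are $(1+o(1))\varsigma_I/(n|I|)$, where
$$\varsigma(x):=\int_0^1\frac{\bar S(1-\bar S)}{\bar f}\,dt\le L.$$
Jensen's inequality gives $1/\bar f\le A(1/f)$. Therefore
$$\int\varsigma\le d(S,f)+L\int|\bar S-S|\le d_0+o(1).$$

**Risk of the best filter.** Take $b\asymp n^{1/(2\alpha+k)}$, which is $o(G'/\ln n)$, and put $w_i:=(1-(|i|/b)^\alpha)_+$. Then $s_i\to1$ uniformly for $|i|\le b$.

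Moreover, $\sum_iw_i^2\psi_i^2/\sum_iw_i^2\to1$ in $L_2$. To see this, use $2\cos^2y=1+\cos2y$ and discrete orthogonality. The terms that oscillate in a given set of $r\ge1$ coordinates number $O(b^r)$, and their coefficients are $O(b^{-r})$.

Since $\sum_iw_i^2\sim2\omega_k\alpha^2b^k/[(\alpha+k)(2\alpha+k)]$, Minkowski's inequality bounds the MISE of this filter by
$$(1+o(1))\Big[Q(\pi b)^{-2\alpha}+\frac{d_0}n\,\frac{2\omega_k\alpha^2b^k}{(\alpha+k)(2\alpha+k)}\Big].$$
The minimum of the bracket over $b$ is $P_k(\alpha,Q)(d_0/n)^{2\rho_0}$.

Round $b$ and $\alpha$ upward to the grid. This does not increase the smoothing bias, and it changes $\sum w_i^2$ by a factor $1+o(1)$. Removing $\lfloor n/\ln n\rfloor$ observations also changes the bound by a factor $1+o(1)$. Call the resulting candidate $\hat m_*$.

**Selection.** Now let $\|\cdot\|$ be the norm of $L_2([0,1]^k)$, and let $\tilde m$ be the selected filter. Let $\Xi$ be the maximum of $|\int F(m'-m)|$ over the normalized nonzero differences $F$ between a candidate and $\hat m_*$.

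From $\|\tilde m-m'\|\le\|\hat m_*-m'\|$ we get
$$\|\tilde m-m\|^2-\|\hat m_*-m\|^2\le2\Xi\,\|\tilde m-\hat m_*\|.$$
Hence $\|\tilde m-m\|\le\|\hat m_*-m\|+2\Xi$.

There are $O(\ln^4n)$ candidates, and they are independent of $m'$. Apply the bias and variance bounds above to the set-aside sample. Apart from the exceptional events, on which the loss is at most one, they give
$$\mathbb E\,\Xi^2\lesssim(n/\ln n)^{-2\rho_0-2\eta}+n^{-1}\ln^5n=o(n^{-2\rho_0}).$$
Truncation to $[0,1]$ does not increase the loss. Theorem 3.2 is proved. ∎
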